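# The Price of Decentralizing Forecasting and Operations under Distributional Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many firms, one team turns demand information into a forecast and another optimizes against it. Lin, Long, Nguyen and Qi (2024) proved that, in two-stage risk-averse distributionally robust optimization (DRO), a two-point forecast loses nothing to first order as the market grows. Forecasting the mean passes the same test, because the cost of uncertainty is of lower order. We determine, up to constants, the factor by which decentralization multiplies the cost of uncertainty itself.

Let $N$ be the number of demand types, and let $\kappa$ bound the ratio of revenue at risk to the optimal cost of uncertainty. Under Conditional Value-at-Risk and mean–variance ambiguity, one explicit forecast with polynomially many scenarios achieves the factor $O((N\log\kappa)^{1/4})$ for all operations problems simultaneously. No forecast does better once $\kappa$ exceeds a fixed power of $N$. An optimal forecaster must exaggerate, since the best forecast inside the ambiguity set pays the square of this factor. The dependence on $N$ disappears under supermodular recourse. In general, it persists for forecasts of size polynomial in $N$ even when the forecaster knows the operations problem. For 2-Wasserstein ambiguity, the optimal worst-case factor has order $N^{1/3}(\log\kappa)^{1/4}$.

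## 1. Introduction

A demand forecast usually serves many decisions that its author never sees. Planners use the same scenarios to buy components, reserve capacity and stock warehouses, each with their own costs and constraints. If the demand distribution is known, this division of labor is harmless, because the forecaster can report that distribution. Under ambiguity, the distribution to be feared depends on the problem being solved. It is then unclear whether any single forecast can replace the ambiguity set.

Lin et al. (2024) posed this question as a bilevel program. A forecasting team maps its information to a distribution, and an operations team solves the resulting stochastic program. This avoids solving a two-stage DRO problem, which is NP-hard in general (Bertsimas et al. 2010). They let mean demand grow like $k$ and its deviations like $k^{s/2}$, with $s<2$. For a family of two-point forecasts, they proved that the ratio of the induced objective to the robust optimum tends to one.

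Their family contains the point mass at the mean. The first-order criterion therefore cannot distinguish a firm that hedges well from one that does not hedge. We use the criterion customary in inventory theory: subtract the deterministic optimum and compare what remains, the *cost of uncertainty*. The worst ratio of the induced cost of uncertainty to the optimal one is the *price of decentralization*.

For the risk-neutral newsvendor nothing is lost. The rule of Scarf (1958) is, for all cost parameters, the optimal response to one heavy-tailed distribution (see Das et al. 2021). Long et al. (2024) identify worst-case distributions under supermodular recourse, and Aigner et al. (2026) use stochastic orders to find distributions that are worst for every decision. These results rely on special structure. Homem-de-Mello et al. (2024) construct a single optimal scenario using knowledge of the instance and freedom to choose the whole right-hand side, whereas our forecaster chooses only demand.

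Multiplicative guarantees for problem-independent scenarios are known for total cost over bounded supports. Aigner et al. (2025) obtain them for DRO by clustering. In robust covering, Bertsimas and Goyal (2012) and Ben-Tal et al. (2020) dominate the uncertainty set by a simplex, and the latter obtain the factor $N^{1/4}$ for the Euclidean ball. Their geometric idea is one ingredient of our upper bounds. None of these works determines the price studied here.

**Contributions.** We establish the following.

- We solve the forecaster's design problem up to constants, for both ambiguity sets of Lin et al. (2024). The optimal prices have the orders below (Theorems 1, 2 and 4).

| Ambiguity | Recourse | Any forecast | Forecast in the ambiguity set |
|---|---|---|---|
| Mean–variance | General | $(N\log\kappa)^{1/4}$ | $(N\log\kappa)^{1/2}$ |
| Mean–variance | Supermodular | $(\log\kappa)^{1/4}$ | $(\log\kappa)^{1/2}$ |
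| Wasserstein | General | $N^{1/3}(\log\kappa)^{1/4}$ | not determined here |

- The optimal unrestricted forecasts are explicit and do not use $\kappa$. They combine a heavy-tailed shock common to all demands with shocks to individual demands.
- We show that tuning cannot rescue small forecasts. On a single instance, every two-point distribution pays $\Omega(\sqrt N)$. For any polynomial bound on the number of scenarios, there is an instance on which every such distribution pays $\Omega(N^{1/4})$ (Theorem 3).

Section 2 describes the model and Section 3 defines the price. Sections 4 and 5 treat moment and Wasserstein ambiguity, and Section 6 concludes. Appendix A contains the technical proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, $\mathbf 1_S$ for the indicator vector of $S$, and $z(S)=\sum_{i\in S}z_i$. Inequalities, minima and positive parts of vectors are componentwise, and $\log$ has base two. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the risk level $\beta$. The symbol $o(1)$ refers to $k\to\infty$ for a fixed instance.

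## 2. Preliminaries

Fix $N$ and a strictly positive mean demand $\mu\in\mathbb R^N$. An *instance* is a tuple $(c,p,A,H,G,b)$, with any number of resources and products. The first-stage decision lies in $\mathcal X(b)=\{x\ge0:Gx\le b\}$ and costs $c^\top x$. After demand $d\in\mathbb R^N_+$ is observed, the recourse cost is
$$g(x,d)=\min\{-p^\top y:\ y\ge0,\ Ay\le x,\ Hy\le d\}.$$

**Assumption 1 (Instances).** The data $c,p,A,H,b$ are non-negative, no product has a zero column in both $A$ and $H$, and $V_0=\min_{x\in\mathcal X(b)}\{c^\top x+g(x,\mu)\}$ is finite.

This is the model of Lin et al. (2024), without their further requirement that each column of $H$ have exactly one nonzero entry.

Risk is measured by $\mathrm{CVaR}(X)=\inf_t\{t+\mathbb E(X-t)_+/\beta\}$ for a fixed $\beta\in(0,1)$, and we put $\alpha=\sqrt{(1-\beta)/\beta}$. This measure is monotone, sublinear and translation invariant. It is at least $\mathbb E[X\mid\mathcal E]$ for every event of probability at least $\beta$, and at most $\mathbb EX/\beta$ when $X\ge0$.

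The $k$-th problem has budget $kb$, nominal mean $k\mu$ and deviations of order $h=k^{s/2}$, where $s\in[1,2)$. We describe demand by its *shortfall* $z=(k\mu-d)/h$. Non-negative demand means $z\le\bar z:=k\mu/h$, and every coordinate of $\bar z$ tends to infinity. The information $\theta^{(k)}$ specifies a set $\mathcal A_k$ of shortfall distributions. Define
$$\varrho_k[F]=\sup_{Z\sim\mathbb P\in\mathcal A_k}\mathrm{CVaR}(F(Z)),\qquad \mathrm{Obj}_k(x)=c^\top x+\varrho_k[g(x,k\mu-h\,\cdot)].$$
The normalized cost of uncertainty and its optimal values are
$$R_k(x)=\frac{\mathrm{Obj}_k(x)-kV_0}{h},\qquad R_k^\star=\inf_{x\in\mathcal X(kb)}R_k(x),\qquad R^\star=\liminf_{k\to\infty}R_k^\star .$$

Let $\bar p_i=\max\{p_j/H_{ij}:H_{ij}>0\}$ and $\bar\lambda_\ell=\max\{p_j/A_{\ell j}:A_{\ell j}>0\}$, with $\max\emptyset=0$. Capping the dual variables of the recourse problem at these values preserves feasibility and does not worsen the objective. We may therefore restrict them to the polytope
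$$\mathcal D=\{(\lambda,u):\ 0\le\lambda\le\bar\lambda,\ 0\le u\le\bar p,\ A^\top\lambda+H^\top u\ge p\}.$$
Hence $R_k(x)=\varrho_k[f_x]$, where
$$f_x(z)=\max_{(\lambda,u)\in\mathcal D}\Big\{\frac{(c-\lambda)^\top x-ku^\top\mu-kV_0}{h}+u^\top z\Big\}.\tag{1}$$
Formula (1) defines a convex nondecreasing function on all of $\mathbb R^N$. It satisfies $f_x(z')-f_x(z)\le\bar p^\top(z'-z)_+$, and $f_x(0)\ge0$ for $x\in\mathcal X(kb)$.

## 3. The Price of Decentralization via Bilevel Programming

A *mechanism* $M$ maps $\theta^{(k)}$ to an arbitrary distribution of non-negative demand. It may depend on $\beta$, but not on the instance. It is *faithful* if its forecast belongs to the ambiguity set for all large $k$. The operations team chooses a decision in
$$\mathcal S_k(M)=\operatorname*{arg\,min}_{x\in\mathcal X(kb)}\ \big\{c^\top x+\mathrm{CVaR}_{M(\theta^{(k)})}(g(x,d))\big\}.$$

For $\kappa\ge2$, let $\mathcal I(\kappa)$ consist of the instances with $R^\star>0$ and $\|\bar p\|_1\le\kappa R^\star$. The forecaster seeks to minimize
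$$\mathrm{PoD}(M,\kappa)=\sup_{\mathcal I(\kappa)}\ \limsup_{k\to\infty}\ \sup_{x\in\mathcal S_k(M)}\frac{R_k(x)}{R_k^\star}.\tag{2}$$
Ties are broken against the forecaster in (2). Our lower-bound proofs also apply when ties are broken in the forecaster's favor.

The parameter $\kappa$ is controlled by the profit margin. Under moment ambiguity, with $H=I$ and no budget constraint, inequality (9) below gives $R^\star\ge\alpha\|(p-A^\top c)_+\|_1$. An average margin of $\delta$ therefore gives $\|\bar p\|_1/R^\star\le1/(\alpha\delta)$. Some such parameter is needed, because Theorem 1 shows that the price is unbounded without it, even for $N=1$.

All the forecasts we construct have the same form. Take a finitely supported *shock* $Z\le\bar z$. With probability $\beta$, report the shortfall $Z$. Otherwise, report a fixed shortfall that is at most every value of $Z$, by default their componentwise minimum. Since $f_x$ is nondecreasing, the operations team then solves the linear program
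$$\min_{x\in\mathcal X(kb)}\mathbb Ef_x(Z).\tag{3}$$

## 4. Optimal Mechanisms under Moment Ambiguity

**Assumption 2 (Moment ambiguity).** Demand is non-negative, has mean $k\mu$, and has marginal standard deviations at most $h\sigma$, where $\sigma>0$.

We choose the unit of each demand so that $\sigma=\mathbf 1$, which only rescales $\mu$ and the rows of $H$. Thus $\mathcal A_k$ is defined by $Z\le\bar z$, $\mathbb EZ=0$ and $\mathbb EZ_i^2\le1$.

Suppose that a random vector $\Delta$ satisfies $0\le\Delta\le\bar z$ and $\mathbb E\Delta_i^2\le\alpha^2$ for all $i$. The shortfall equal to $\Delta$ with probability $\beta$, and to $-\beta\,\mathbb E\Delta/(1-\beta)$ otherwise, belongs to $\mathcal A_k$. Consequently,
$$\varrho_k[F]\ge\mathbb EF(\Delta).\tag{4}$$

### 4.1. An Optimal Mechanism

Let $T$ and $Y$ be independent, with
$$\Pr(T=2^j)=\frac{4^{-j}}{\sqrt j}\quad(1\le j\le J),\qquad \Pr(Y=\mathbf 1)=\frac12,\qquad \Pr(Y=\sqrt N e_i)=\frac1{2N}\quad(1\le i\le N),\tag{5}$$
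and $T=0$ with the remaining probability. For $N=1$, read $Y=1$. The mechanism $M^\star$ uses the shock
$$Z=N^{1/4}\,T\,Y,$$
where $J\ge0$ is as large as non-negativity of demand allows. It has $O(N\log k)$ scenarios. If $\kappa$ is known, $J$ can be capped at $\lceil\log\kappa\rceil$.

**Theorem 1 (Price of decentralization).** *Let Assumptions 1 and 2 hold. There is a constant $C_0=C_0(\beta)$ such that:*

*(i) $\mathrm{PoD}(M^\star,\kappa)\lesssim(N\log\kappa)^{1/4}$ for every $\kappa\ge2$;*

*(ii) $\mathrm{PoD}(M,\kappa)\gtrsim(N\log\kappa)^{1/4}$ for every mechanism $M$ and every $\kappa\ge(2N)^{C_0}$.*

The mechanism $M^\star$ overstates the variance. The next result shows that it is necessary to leave the ambiguity set, and identifies a class on which the dimension is irrelevant.

**Theorem 2 (Faithful forecasts and supermodular recourse).** *Let Assumptions 1 and 2 hold.*

*(i) For $\kappa\ge(2N)^{C_0}$, the infimum of $\mathrm{PoD}(M,\kappa)$ over faithful mechanisms is $\asymp(N\log\kappa)^{1/2}$.*

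*(ii) Restrict (2) to instances in which $g(x,\cdot)$ is supermodular for every $x$, and let $\kappa\ge2^{C_0}$. The optimal price is $\asymp(\log\kappa)^{1/4}$, and the shock $T\mathbf 1$ attains this order. Among faithful mechanisms, it is $\asymp(\log\kappa)^{1/2}$.*

Part (ii) covers transportation recourse, because the maximal revenue of a transportation problem is submodular in its demands (Gale and Politof 1981). This includes the two-echelon inventory model of Lin et al. (2024).

In their experiments, those authors tune the two-point forecast to the instance. The following bound applies to every method of tuning, since the instance is chosen before the forecast.

**Theorem 3 (Informed forecasters).** *Let Assumption 2 hold, with $N\ge4$, and let $K\ge1$. There is an instance with $\|\bar p\|_1\lesssim NR^\star$ and the following property. For all large $k$, every decision $x$ induced by any distribution with at most $K$ atoms satisfies*
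$$\frac{R_k(x)}{R_k^\star}\gtrsim\max\Big\{\sqrt{\frac NK},\ \frac{N^{1/4}}{1+\log K/\log N}\Big\}.$$

### 4.2. Proof of Theorems 1 and 2

#### 4.2.1. A Lower Bound

A *test* consists of a cost vector $c>0$ and a loss
$$\varphi(\xi,z)=\max_\ell\{\eta_\ell^\top z_+-\omega_\ell^\top\xi\},\qquad \xi\ge0.$$
The maximum runs over finitely many pairs $(\eta_\ell,\omega_\ell)\ge0$, one of which is $(0,0)$.

**Lemma 1 (Tests are instances).** *For every test there is an instance with $H=[I\ \ 0]$ and $\bar p_i=\max_\ell\eta_{\ell i}$ such that each $x\in\mathcal X(kb)$ determines a $\xi\ge0$ with*
$$f_x(z)\ge c^\top\xi+\varphi(\xi,z)\qquad\text{for all }z\le\bar z.$$
*Every $\xi\ge0$ arises from an $x$ for which equality holds.*

The zero column of $H$ represents a salvage outlet. By the lemma, $R_k^\star=\inf_\xi\{c^\top\xi+\varrho_k[\varphi(\xi,\cdot)]\}$. Moreover, every decision induced by a forecast $\mathbb Q$ determines a minimizer of $c^\top\xi+\mathrm{CVaR}_{\mathbb Q}(\varphi(\xi,Z))$. Such minimizers exist because $c>0$.

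A *gauge* is a function $\psi(z)=\max_\eta\eta^\top z_+$, where $\eta$ ranges over a finite set of non-negative vectors. We need gauges that are large in the worst case, but rarely exceed the preceding gauges at any given scenario.

**Definition 1 (Ladder).** A ladder of width $m\in\mathbb N$ and depth $\nu\in\{1,2\}$ consists of a fixed gauge $\psi_0$ and gauges $\psi_1,\dots,\psi_\nu$ drawn at random from a finite family. They use a fixed set of at most $m^3$ coordinates, their coefficients are at most $2m$, and the following hold.

(a) For every realization, every $r$ and every distribution in $\mathcal A_k$, we have $\mathbb E\psi_r(Z)^2\lesssim m^r$.

(b) For every realization, $r\in\{0,\nu\}$ and fixed $t\ge m^{r/2}$, we have $\varrho_k[(\psi_r-t)_+]\gtrsim m^r/t$ for all large $k$.

(c) For every $z$, every $r\ge1$ and every sequence $t_j=2^jt_0>0$,
$$\sum_{j\ge1}t_j^2\,\Pr\big(\psi_r(z)>\max\{t_j,\psi_0(z),\dots,\psi_{r-1}(z)\}\big)\lesssim m^{-r}\psi_0(z)^2.$$

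**Proposition 1 (Ladders force a high price).** *Suppose that a ladder of width $m$ and depth $\nu$ exists and that $\kappa\ge(2m)^{C_0}$. Then every mechanism has price $\gtrsim m^{\nu/2}(\log\kappa)^{1/4}$, and every faithful mechanism has price $\gtrsim m^\nu(\log\kappa)^{1/2}$. Both bounds hold on instances whose recourse depends only on the ladder's coordinates.*

The proof sets two tests against each other. The first punishes a forecast that has heavy tails on many scales. A forecast that passes it has a light tail on some scale, and the second test places a hidden risk there.

**Proposition 2 (Moment ladder).** *Under Assumption 2, for every $m\le\sqrt N$ there is a ladder of width $m$ and depth one on $m^2$ coordinates.*

Taking $m=\lfloor\sqrt N\rfloor$ proves the lower bounds in Theorems 1 and 2(i). Taking $m=1$ proves those in Theorem 2(ii), because a function of one coordinate is supermodular.

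#### 4.2.2. An Upper Bound

The shadow prices of the operations team's program play two roles. Their second moments give a lower bound on $R^\star$. Their values at the shock scenarios give an upper bound on the growth of $f_x$.

Put $D(\lambda,u)=\inf_{x\in\mathcal X(b)}(c-\lambda)^\top x-u^\top\mu$. By the minimax theorem, $\max_{\mathcal D}D=V_0$. Call a random element $(\lambda,u)$ of $\mathcal D$ *balanced* if $D(\mathbb E\lambda,\mathbb Eu)=V_0$. For a balanced pair and any integrable $Z'$ on the same probability space, (1) gives
$$\mathbb Ef_x(Z')\ge\mathbb E[u^\top Z']\qquad\text{for all }x\in\mathcal X(kb).\tag{6}$$

**Lemma 2 (Shadow prices).** *Let $Z_k$ be shocks with $\sup_k\mathbb E\|Z_k\|<\infty$, and let $x_k$ solve (3). There are random vectors $u_k\in\partial f_{x_k}(Z_k)$ with $0\le u_k\le\bar p$, and balanced pairs $(\lambda_k',u_k')$, all functions of $Z_k$, such that*
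$$\mathbb Ef_{x_k}(Z_k)\le\mathbb E[u_k^\top Z_k]\qquad\text{and}\qquad\|u_k-u_k'\|_{L^2}\to0.$$

For an integer $L\ge1$, call a finitely supported $T\ge0$ *$L$-spread* if
$$\Pr(T=2^j)\ge\frac{4^{-j}}{\sqrt L}\ \ (1\le j\le L),\qquad\mathbb E[T^2;T\le2^L]\le2\sqrt L,\qquad\mathbb E[T;T>2^L]\le2^{-L}.\tag{7}$$
The variable in (5) is $L$-spread for every $L\le J$. This is why $M^\star$ need not know $\kappa$.

Write $f$, $Z$ and $u$ for $f_{x_k}$, $Z_k$ and $u_k$, and define
$$w_i=L^{1/4}\|u_i\|_{L^2}+2^{-L}\bar p_i.\tag{8}$$

**Lemma 3 (Growth along a ray).** *Suppose that $Z=Z^0+aTv$ on an event $\mathcal E$ of probability $\pi>0$, where $a>0$ and $v\ge0$ are fixed and $Z^0\ge0$. Suppose also that, given $\mathcal E$, the variable $T$ is $L$-spread and independent of $Z^0$. Then, for all $\tau\ge0$,*
$$f(\tau v)\le\mathbb E[f(Z^0)\mid\mathcal E]+2\pi^{-1/2}\,(w^\top v)\,(\tau+\tau^2/a).$$

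The next lemma passes from rays to all directions. It splits a vector into a common level and a few large coordinates, as in the dominating simplex of Ben-Tal et al. (2020).

**Lemma 4 (Growth in all directions).** *Suppose that, for all $\tau\ge0$ and all $i$,*
$$f(\tau\mathbf 1)\le F+4\|w\|_1(\tau+\tau^2/a),\qquad f(\tau e_i)\le F+4w_i(\gamma\tau+\tau^2/a).$$
*Then, for $z\ge0$, $\tau\ge0$ and $B=\{i:z_i>\tau\}$,*
$$f(z)\le F+4\|w\|_1\Big(\tau+\frac{2\tau^2}a\Big)+4\gamma\sum_{i\in B}w_iz_i+\frac8a\Big(\sum_{i\in B}\sqrt{w_i}\,z_i\Big)^2.$$

**Proposition 3 (Cost of the induced decision).** *Let Assumptions 1 and 2 hold. Fix $a>0$ and $L\ge1$, and put $\Lambda=L^{1/4}R^\star+2^{-L}\|\bar p\|_1$. Let $T$ be $L$-spread for all large $k$, and let $x_k$ solve (3).*

*(i) If $Z=aTY$, then $\limsup_kR_k(x_k)\lesssim(a+\sqrt N/a)\Lambda$.*

*(ii) If $Z=aT\mathbf 1$ and the recourse is supermodular, then $\limsup_kR_k(x_k)\lesssim(a+1/a)\Lambda$.*

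Take $L=\lceil\log\kappa\rceil$, so that $\Lambda\le2L^{1/4}R^\star$ on $\mathcal I(\kappa)$. The choice $a=N^{1/4}$ in (i) proves Theorem 1(i). The choice $a=1$ in (ii) proves the unrestricted upper bound in Theorem 2(ii).

For faithful forecasts, let $\Pr(T=2^j)=4^{-j}/\sqrt L$ for $1\le j\le L$, with $T=0$ otherwise, and let $a=\alpha L^{-1/4}$. Both shocks then have $\mathbb EZ_i^2=\alpha^2$. Using $-\beta\,\mathbb EZ/(1-\beta)$ as the fixed shortfall puts the forecast in $\mathcal A_k$ for large $k$. Proposition 3 gives prices $\lesssim\sqrt{NL}$ and $\lesssim\sqrt L$, respectively. This proves Theorems 1 and 2. ∎

## 5. Optimal Mechanisms under Wasserstein Ambiguity

**Assumption 3 (Wasserstein ambiguity).** The nominal distribution is finitely supported on $\mathbb R^N_+$, with mean $k\mu$ and covariance at most $h^2\hat\Sigma$. The ambiguity set consists of the distributions on $\mathbb R_+^N$ within 2-Wasserstein distance $h\varepsilon$ of it, where $\varepsilon>0$.

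We choose a common unit of demand so that $\varepsilon=1$, and write $\hat Z$ for the nominal shortfall. Thus $\mathcal A_k$ consists of the distributions of $\hat Z+\Delta\le\bar z$ with $\|\Delta\|_{L^2}\le1$.

### 5.1. An Optimal Mechanism

Let $T,T_1,\dots,T_N$ be independent and distributed as in (5), with $J$ again as large as non-negativity allows. The mechanism $M^{\mathrm W}$ draws its shock from one of three equally likely branches:
$$N^{-1/6}\,T\mathbf 1,\qquad N^{-1/6}\,(T_1,\dots,T_N),\qquad\min\{2\hat Z,\bar z\}.$$
The second branch has exponentially many atoms, although it is easy to describe and to sample.

**Theorem 4 (Price of decentralization, Wasserstein DRO).** *Let Assumptions 1 and 3 hold.*

*(i) $\mathrm{PoD}(M^{\mathrm W},\kappa)\lesssim N^{1/3}(\log\kappa)^{1/4}$ for every $\kappa\ge2$.*

*(ii) If $\operatorname{Tr}\hat\Sigma\le\varepsilon^2/4$ and $\kappa\ge(2N)^{C_0}$, then $\mathrm{PoD}(M,\kappa)\gtrsim N^{1/3}(\log\kappa)^{1/4}$ for every mechanism $M$.*

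### 5.2. Proof Outline of Theorem 4

A Wasserstein adversary can spend its whole budget on a few coordinates unknown to the forecaster. This permits a ladder of depth two on $m^3$ coordinates, and Proposition 1 then gives part (ii). For part (i), convexity separates the nominal variation from the perturbation. The third branch controls the former, and Lemmas 3 and 4 control the latter. Appendix A.3 gives the full proof.

## 6. Conclusion

Separating forecasting from operations costs nothing to first order, but it multiplies the cost of uncertainty. We have determined the order of this factor under moment and Wasserstein ambiguity and given forecasts that attain it. Under moment ambiguity, a good forecast needs many scenarios and must lie outside the set of plausible distributions.

The results concern CVaR at a fixed level in the large-market limit, and the constants are not optimized. The lower bounds are worst-case statements that allow instances with very many resources. The risk-neutral case, other risk measures, and the number of scenarios needed under Wasserstein ambiguity remain open.

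## Appendix A. Proofs of Technical Results

### A.1. Proofs for the Lower Bounds

**Proof of Lemma 1.** Put $\bar p_i=\max_\ell\eta_{\ell i}$. The first-stage variables are $\zeta\ge0$, at cost $c^\top\zeta$, and cost-free resources $x'\in\mathbb R_+^N$ and $x_\ell\ge0$. They are subject to
$$x'\le k\mu,\qquad x_\ell-\omega_\ell^\top\zeta\le k(\bar p-\eta_\ell)^\top\mu\quad\text{for all }\ell.$$
The second stage maximizes $\bar p^\top y+y_0$ over $(y,y_0)\ge0$, subject to
$$y\le d,\qquad y\le x',\qquad(\bar p-\eta_\ell)^\top y+y_0\le x_\ell\quad\text{for all }\ell.$$
Raising the free resources to their upper bounds cannot reduce revenue. At those bounds, the best $y_0$ for a given $y\le k\mu$ is $\min_\ell\{(\bar p-\eta_\ell)^\top(k\mu-y)+\omega_\ell^\top\zeta\}\ge0$. Revenue then equals
$$k\bar p^\top\mu-\max_\ell\{\eta_\ell^\top(k\mu-y)-\omega_\ell^\top\zeta\}.$$
This is nondecreasing in $y$, so $y=\min\{d,k\mu\}=k\mu-hz_+$ is optimal. With $\xi=\zeta/h$, the total cost is $-k\bar p^\top\mu+h(c^\top\xi+\varphi(\xi,z))$. Since $\varphi\ge0$ and $\varphi(0,0)=0$, we have $V_0=-\bar p^\top\mu$. ∎

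**Proof of Proposition 1.** Let $L=\lfloor(\log\kappa)/10\rfloor$. Choose $C_0$ so that $2^L$ exceeds $m^3$ times a sufficiently large constant. Let $\rho$ be the price of $M$ on the instances named in the proposition, and assume that it is finite. Write $\mathbb Q$ for the forecast shortfall distribution in problem $k$. We repeatedly use $(y-t)_+\le y^2/(4t)$ for $t>0$.

*Step 1: the forecast has a small truncated second moment.* Consider the test with scalar $\xi$, unit cost, and
$$\varphi(\xi,z)=\max_{1\le j\le3L}\big(2^j\psi_0(z)-4^j\xi\big)_+.$$
Since $\varphi(1,z)\le\psi_0(z)^2/4$, property (a) gives $R_k^\star\lesssim1$. Every decision has $\xi\ge1/2$ or $\varphi\ge2(\psi_0-1)_+$, so (b) gives $R^\star\gtrsim1$. Also $\|\bar p\|_1\le2m^42^{3L}$. The test therefore belongs to $\mathcal I(\kappa)$. For large $k$, its induced decision satisfies $\xi\le2\rho R_k^\star\le\Xi$, where $\Xi\ge1$ is a constant multiple of $\rho$.

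The loss is a nondecreasing function of $\psi_0$. Its CVaR is therefore its expectation when $\psi_0$ is replaced by a variable $X$ with
$$\Pr(X>t)=\min\{1,\mathbb Q(\psi_0>t)/\beta\}\ge\mathbb Q(\psi_0>t).$$
The lower-level objective is convex and has a minimizer in $[0,\Xi]$. Raising $\xi$ from $\Xi$ to $2\Xi$ thus reduces the expected loss by at most $\Xi$.

Put $t_j=3\Xi\,2^j$. If $X>t_j$, then at $\xi=2\Xi$ the $j$-th piece exceeds zero and all earlier pieces. An active piece then has index at least $j$, so the reduction in loss is at least $4^j\Xi$. Summing a geometric series gives $\sum_{j=1}^{3L}4^j\,\mathbb Q(\psi_0>t_j)\le4/3$. Hence
$$\mathbb E_{\mathbb Q}\min\{\psi_0,t_{3L}\}^2\le t_1^2+\sum_{j=1}^{3L-1}t_{j+1}^2\,\mathbb Q(\psi_0>t_j)\lesssim\Xi^2.$$
If $M$ is faithful, (a) gives this bound directly with $\Xi=1$, and we use that value instead.

*Step 2: some scale is poorly covered.* For $0\le r\le\nu$, let
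$$q_r(j)=\mathbb Q\big(\psi_r>\max\{t_j,\psi_0,\dots,\psi_{r-1}\}\big).$$
Property (c) also holds for $r=0$, by summing a geometric series. Apply it where $\psi_0\le t_{3L}$, and bound probabilities by one elsewhere. Averaging over the ladder gives
$$\mathbb E\sum_{j=L+1}^{2L}t_j^2\sum_{r=0}^\nu m^rq_r(j)\lesssim\mathbb E_{\mathbb Q}[\psi_0^2;\psi_0\le t_{3L}]+m^2t_{2L}^2\,\mathbb Q(\psi_0>t_{3L})\lesssim\Xi^2,$$
because $mt_{2L}\le t_{3L}$. For a suitable constant $C_1\ge1$, there are therefore an index $j\in(L,2L]$ and a realization of the ladder with
$$q_r(j)<\beta c_r\quad\text{for all }r,\qquad\text{where }c_r=\frac{C_1}{m^r4^jL}.$$

*Step 3: the operations team underinsures on that scale.* Consider the test with costs $c_0,\dots,c_\nu$ and loss $\varphi(\xi,z)=\max_r(\psi_r(z)-\xi_r)_+$.

Every induced decision has $\xi_r\le t_j$ for all $r$. Otherwise, take the first $r$ with $\delta:=\xi_r-t_j>0$ and lower $\xi_r$ to $t_j$. The loss rises by at most $\delta$, and only where $\psi_r>\max\{t_j,\psi_0,\dots,\psi_{r-1}\}$. Its CVaR thus rises by at most $\delta q_r(j)/\beta<\delta c_r$, which contradicts optimality.

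Since $t_j\ge m$, property (b) gives $R_k(x)\gtrsim m^\nu/t_j$ for every induced $x$. On the other hand, (a) gives
$$R_k^\star\lesssim\sum_r\ \inf_{\xi_r>0}\Big\{c_r\xi_r+\frac{m^r}{\xi_r}\Big\}\lesssim\frac{1}{2^j\sqrt L}.$$
The ratio is therefore $\gtrsim m^\nu\sqrt L/\Xi$.

Distinguishing $\xi_0\ge1$ from $\xi_0<1$ and using (b), we obtain $R^\star\gtrsim4^{-2L}/L$. Since $\|\bar p\|_1\le2m^4$, this test also belongs to $\mathcal I(\kappa)$.

The tests in Step 3 form a finite family that does not depend on $k$. One of them is selected for infinitely many $k$, so $\rho\gtrsim m^\nu\sqrt L/\Xi$. Substituting $\Xi\asymp\rho$, or $\Xi=1$ in the faithful case, proves both bounds. ∎

To construct ladders, we use a version of the inequality of Bennett (1962).

**Lemma 5 (Random subsets).** *Let $S$ be a uniformly random $m$-subset of $\{1,\dots,n\}$, and put $\pi=m/n$. Let $z\in\mathbb R_+^n$, $\Gamma>0$ and $v\in(0,1]$ satisfy*
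$$\|z\|_\infty\le\Gamma,\qquad\pi\|z\|_1\le\Gamma,\qquad\pi\|z\|^2\le v\Gamma^2.$$
*Then $\Pr(z(S)>t\Gamma)\le e\,v^{t-1}$ for all $t\ge1$.*

**Proof.** Scale so that $\Gamma=1$, and put $\vartheta=\ln(1/v)$. Every set $S'$ satisfies $\Pr(S'\subseteq S)\le\pi^{|S'|}$. Expanding $e^{\vartheta z(S)}=\prod_i\big(1+\mathbb I_{i\in S}(e^{\vartheta z_i}-1)\big)$ therefore gives
$$\mathbb Ee^{\vartheta z(S)}\le\prod_i\big(1+\pi(e^{\vartheta z_i}-1)\big)\le\exp\Big(\pi\sum_i(\vartheta z_i+e^\vartheta z_i^2)\Big)\le e^{\vartheta+1}.$$
Markov's inequality completes the proof. ∎

The block maximum below is a familiar example of a large correlation gap (Agrawal et al. 2012). Concealing a random set behind a symmetric function is a standard device in oracle lower bounds (see Goemans et al. 2009). In each construction, $z$ denotes the positive part of the shortfall, restricted to the coordinates in use. The case $z=0$ is trivial.

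**Proof of Proposition 2.** Use $m^2$ coordinates. A finite net of non-negative unit vectors, multiplied by $2/m$, gives a gauge with $\|z\|/m\le\psi_0(z)\le2\|z\|/m$. Partition the coordinates uniformly at random into $m$ blocks of size $m$, and put
$$\psi_1(z)=\max_{\text{blocks }S}\frac{z(S)}{3m}.$$

Property (a) follows from $\mathbb E\|z\|^2\le m^2$ and $\psi_1(z)^2\le\|z\|^2/(9m)$.

For (b), apply (4) with $\alpha_0=\min\{1,\alpha^2\}$. If $r=0$, let $\Delta=2t\mathbf 1$ with probability $\alpha_0/(4t^2)$. If $r=1$, let $\Delta=6t\mathbf 1_S$ with probability $\alpha_0/(36t^2)$ for each block $S$. In both cases $\Delta=0$ otherwise, and $\psi_r(\Delta)\ge2t$ whenever $\Delta\ne0$.

For (c), apply Lemma 5 with $\Gamma=m\max\{t_j,\psi_0\}$ and $v=m^{-1}\min\{1,\psi_0/t_j\}^2$. Its hypotheses hold because $\pi=1/m$ and $\|z\|_1/m\le\|z\|\le m\psi_0$. A union bound over the blocks gives
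$$\Pr(\psi_1>\max\{t_j,\psi_0\})\le m\,e\,v^2=\frac em\min\{1,\psi_0/t_j\}^4.$$
Finally, $\sum_jt_j^2\min\{1,\psi_0/t_j\}^4\lesssim\psi_0^2$. ∎

**Proof of Theorem 3.** Let $m=\lfloor\sqrt N\rfloor$ and $n=m^2$, and take $\psi_0$ from the preceding proof. Let $\mathcal F$ be the family of all $q$-subsets of the $n$ coordinates, where $q\in\{1,m\}$. For $\gamma\in(0,1]$, consider the test
$$\varphi(\xi,z)=\max\Big\{\psi_0(z),\ \max_{S\in\mathcal F}\big(\gamma z(S)-\xi_S\big)\Big\},\qquad c_S=\frac1{n^2|\mathcal F|}.$$
Choosing $\xi_S=n^2$ for all $S$ costs one and gives $\varphi\le\psi_0+\|z\|_1^2/(4n^2)$. Hence $R_k^\star\lesssim1$. Inequality (4) with $\Delta=\alpha\mathbf 1$ gives $R^\star\ge\alpha$, so $\|\bar p\|_1\lesssim NR^\star$.

Call $S$ *exposed* if $\gamma z(S)>\psi_0(z)$ at some atom of the forecast. Every induced decision has $\xi_S=0$ for each unexposed $S$. Suppose that at most half of $\mathcal F$ is exposed, and draw $S$ uniformly from the unexposed sets. Each coordinate belongs to $S$ with probability at most $2q/n$. Applying (4) to $\Delta=\alpha\sqrt{n/(2q)}\,\mathbf 1_S$ gives
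$$R_k(x)\ge\alpha\gamma\sqrt{nq/2}$$
for all $k$ beyond a threshold that does not depend on the forecast.

For $q=1$, take $\gamma=(2K)^{-1/2}$. An atom exposes $i$ only if $z_i>\|z\|/(m\gamma)$, which holds for at most $n/(2K)$ coordinates. The resulting bound is $\gtrsim\sqrt{N/K}$.

For $q=m$, take $\gamma=1/(tm)$, where $t=1+\ln(2eK)/\ln m$. By Lemma 5 with $\Gamma=\|z\|$ and $v=1/m$, an atom exposes a fraction at most $em^{1-t}=1/(2K)$ of $\mathcal F$. The resulting bound is $\gtrsim\sqrt m/t$. The better of the two tests proves the theorem. ∎

### A.2. Proofs for the Upper Bounds

**Proof of Lemma 2.** By (1), problem (3) is a bilinear minimax problem in which the maximizer selects one point of the compact set $\mathcal D$ for each scenario. The minimax theorem supplies a selection $(\lambda_k,u_k)$ that forms a saddle point with $x_k$. It attains the maximum in (1) in every scenario, so $u_k\in\partial f_{x_k}(Z_k)$. Moreover,
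$$\mathbb Ef_{x_k}(Z_k)=\frac kh\big(D(\mathbb E\lambda_k,\mathbb Eu_k)-V_0\big)+\mathbb E[u_k^\top Z_k].$$
The first term on the right is non-positive, which proves the stated inequality. The left side is bounded below and the last term is bounded, uniformly in $k$. Since $k/h\to\infty$, it follows that $D(\mathbb E\lambda_k,\mathbb Eu_k)\to V_0$.

In each scenario, write $(\lambda_k,u_k)=\sum_v\vartheta_vv$ as a convex combination of the vertices of $\mathcal D$, and let $\bar\vartheta=\mathbb E\vartheta$. The map $\vartheta\mapsto D(\sum_v\vartheta_vv)$ is upper semicontinuous on a compact simplex. It therefore has maximizers $\bar\vartheta'$, depending on $k$, with $\delta:=\|\bar\vartheta-\bar\vartheta'\|_1/2\to0$.

If $\delta=0$, the pair is already balanced. Otherwise, let $t_v=\min\{1,\bar\vartheta_v'/\bar\vartheta_v\}$, with $t_v=1$ when $\bar\vartheta_v=0$, and put
$$\vartheta_v'=t_v\vartheta_v+\frac{(\bar\vartheta_v'-\bar\vartheta_v)_+}{\delta}\sum_{v'}(1-t_{v'})\vartheta_{v'}.$$
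These are convex weights with $\mathbb E\vartheta'=\bar\vartheta'$ and $\mathbb E\|\vartheta-\vartheta'\|_1\le2\delta$. Thus $(\lambda_k',u_k')=\sum_v\vartheta_v'v$ is balanced. Since $\mathcal D$ is bounded, $\|u_k-u_k'\|_{L^2}\to0$. ∎

**Proof of Lemma 3.** The function $\chi(\tau)=\mathbb E[f(Z^0+\tau v)\mid\mathcal E]$ is convex, and $f(\tau v)\le\chi(\tau)$ by monotonicity.

Suppose that $\tau\le a2^L$. Let $j\ge1$ be the smallest integer with $a2^j\ge\tau$, so that $2^j\le2(1+\tau/a)$. By independence, $\mathbb E[u^\top v\mid\mathcal E,T=2^j]$ is a subgradient of $\chi$ at $a2^j$. By Cauchy–Schwarz and (7), it is at most
$$\big(\pi4^{-j}L^{-1/2}\big)^{-1/2}\sum_iv_i\|u_i\|_{L^2}\le\pi^{-1/2}\,2^j\,w^\top v.$$
Multiplying by $\tau$ bounds $\chi(\tau)-\chi(0)$ as required.

If $\tau>a2^L$, then $\chi(\tau)-\chi(0)\le\tau\bar p^\top v\le(\tau^2/a)\,w^\top v$. ∎

**Proof of Lemma 4.** If $B$ is empty, use $f(z)\le f(\tau\mathbf 1)$. Otherwise, for positive weights $(\vartheta_i)_{i\in B}$ that sum to one,
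$$z\le\tfrac12(2\tau\mathbf 1)+\tfrac12\sum_{i\in B}\vartheta_i\,\frac{2z_i}{\vartheta_i}e_i.$$
Monotonicity and convexity give the stated bound with last term $(8/a)\sum_Bw_iz_i^2/\vartheta_i$. The infimum of this sum over $\vartheta$ is $(\sum_B\sqrt{w_i}z_i)^2$. ∎

**Proof of Proposition 3.** For any balanced pair $(\lambda',u')$, let $\Delta_i=\alpha u_i'/\|u_i'\|_{L^2}$, with $0/0=0$. This vector is bounded, so (4) and (6) apply for all large $k$. They give
$$R^\star\ge\alpha\sum_i\|u_i'\|_{L^2}.\tag{9}$$
Together with Lemma 2, this yields $\|w\|_1\lesssim\Lambda+o(1)$.

Next, $\mathbb EY_i^2=1$. Splitting at $T=2^L$ and using (7), we obtain for either shock
$$\mathbb E[u_iZ_i]\le a\big(\sqrt2L^{1/4}\|u_i\|_{L^2}+2^{-L}\bar p_i\big)\le\sqrt2\,aw_i.\tag{10}$$
Since $Z\ge0$, Lemma 2 gives $f(0)\le\mathbb Ef(Z)\le\sqrt2a\|w\|_1$. If $w=0$, then $\bar p=0$ and $f=0$, so assume $w\ne0$.

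*Part (i).* Apply Lemma 3 with $Z^0=0$ to the common branch. Apply it also to each individual branch, which has probability $1/(2N)$ and amplitude $a\sqrt N$. The hypotheses of Lemma 4 then hold with $F=f(0)$ and $\gamma=\sqrt N$.

For nonzero $z\ge0$, define
$$\varsigma(z)^2=\sum_i\Big(\frac{w_i}{\|w\|_1}+\frac1N\Big)z_i^2,\qquad\tau=N^{1/4}\varsigma(z).$$
Then $|B|\le\|z\|^2/\tau^2\le\sqrt N$, and
$$\sum_Bw_iz_i\le\frac{\|w\|_1\varsigma^2}{\tau},\qquad\Big(\sum_B\sqrt{w_i}z_i\Big)^2\le|B|\,\|w\|_1\varsigma^2.$$
Lemma 4 gives
$$f(z)\le f(0)+\|w\|_1\Big(8N^{1/4}\varsigma(z)+\frac{16\sqrt N}a\varsigma(z)^2\Big).$$
Every shortfall $Z'$ with distribution in $\mathcal A_k$ satisfies $f(Z')\le f(Z'_+)$ and $\mathbb E\varsigma(Z'_+)^2\le2$. Hence $R_k(x_k)\lesssim(a+N^{1/4}+\sqrt N/a)\|w\|_1$. The term $N^{1/4}$ is at most $a+\sqrt N/a$.

*Part (ii).* Let $0\le z\le\bar z$. Starting from zero, raise the coordinates to their values $z_i$ one at a time, in increasing order of $z_i$.

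Suppose that $z_i\le a2^L$, and let $j\ge1$ be smallest with $t:=a2^j\ge z_i$. When coordinate $i$ is raised, all the others are at most $t$. By supermodularity, setting them equal to $t$ can only enlarge the increment of $f$. By convexity, the increment is then at most $z_i$ times the value of $u_i$ in the scenario $t\mathbf 1$. By (7), that value is at most $2^jw_i\le2(1+z_i/a)w_i$.

If $z_i>a2^L$, the increment is at most $\bar p_iz_i\le w_iz_i^2/a$. Summing the increments gives
$$f(z)\le f(0)+2\sum_iw_i(z_i+z_i^2/a).$$
As before, $R_k(x_k)\lesssim(a+1/a)\|w\|_1$. ∎

### A.3. Proofs for Wasserstein Ambiguity

**Proof of Theorem 4(i).** Fix an instance in $\mathcal I(\kappa)$ and a sequence of induced decisions $x_k$. Let $L=\lceil\log\kappa\rceil$ and $a=N^{-1/6}$. Take $u$ and $u'$ from Lemma 2, and $w$ from (8).

*Step 1: a bound on $w$.* Let $(\lambda^\circ,u^\circ)$ be any balanced pair with $\|u^\circ\|_{L^2}>0$, taken independent of $\hat Z$. Put $\Delta=u^\circ/\|u^\circ\|_{L^2}$. The shortfall $\min\{\hat Z+\Delta,\bar z\}$ has its distribution in $\mathcal A_k$. The truncation changes coordinate $i$ by at most $\mathbb E(\hat Z_i+\Delta_i)^2/(4\bar z_i)=o(1)$ in expectation. Since $\mathbb E\hat Z=0$, inequality (6) gives
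$$R^\star\ge\|u^\circ\|_{L^2}.\tag{11}$$
By Lemma 2, it follows that $\|w\|\le2L^{1/4}R^\star+o(1)$.

*Step 2: the loss on the three branches.* Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ denote the branches. Realize the branch label, $\hat Z$, $T$ and the $T_i$ as independent variables. Conditionally on not being in $\mathcal E_3$, the vector $u'$ is independent of $\hat Z$. By (6),
$$\mathbb E[u'^\top\hat Z;\mathcal E_3]=\mathbb E[u'^\top\hat Z]\le R_k^\star.$$
We have $Z\le2\hat Z$ on $\mathcal E_3$, $u\ge0$, and $\|\hat Z\|_{L^2}$ is bounded. Hence $\mathbb E[u^\top Z;\mathcal E_3]\le2R_k^\star+o(1)$.

As in (10), each other branch contributes at most $\sqrt2a\|w\|_1\le\sqrt2N^{1/3}\|w\|$. Lemma 2 therefore gives
$$\mathbb Ef(Z)\le\Lambda_k+o(1),\qquad\Lambda_k:=3N^{1/3}\|w\|+2R_k^\star.$$
The truncation estimate of Step 1 gives $\mathbb E[f(Z)\mid\mathcal E_3]=\mathbb Ef(2\hat Z)+o(1)$. Jensen's inequality gives $\mathbb Ef(2\hat Z)\ge f(0)\ge0$, and $f(Z)\ge f(0)$ on the first two branches. Consequently, both $\mathbb Ef(2\hat Z)$ and $F:=\mathbb E[f(Z)\mid\mathcal E_2]$ lie between $f(0)$ and $3\Lambda_k+o(1)$.

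*Step 3: the loss under a perturbation.* Apply Lemma 3 on $\mathcal E_1$ with $v=\mathbf 1$. Apply it on $\mathcal E_2$ with $v=e_i$ and $Z^0=Z-Z_ie_i\le Z$. The hypotheses of Lemma 4 then hold with this $F$ and $\gamma=1$.

For $z\ge0$, choose $\tau=a\|z\|$. Then $|B|\le a^{-2}$, and
$$\Big(\sum_B\sqrt{w_i}z_i\Big)^2\le\|z\|^2\sum_Bw_i\le\frac{\|w\|\,\|z\|^2}{a}.$$
Using $a\sqrt N=a^{-2}=N^{1/3}$, we obtain
$$f(z)\le F+N^{1/3}\|w\|\big(8\|z\|+16\|z\|^2\big).$$
By monotonicity, this holds for all $z\in\mathbb R^N$. For $Z'=\hat Z+\Delta$ in the ambiguity set, convexity now gives
$$\mathbb Ef(Z')\le\tfrac12\mathbb Ef(2\hat Z)+\tfrac12\mathbb Ef(2\Delta)\lesssim\Lambda_k+o(1),$$
uniformly over that set.

*Step 4: from expectation to CVaR.* Let $(\lambda^0,u^0)$ maximize $D$ over $\mathcal D$. By (6), $f_x(z)\ge u^{0\top}z$ for all feasible $x$ and all $z$. In particular, $\mathrm{CVaR}(u^{0\top}Z')\le R_k^\star$. By (11), $|\mathbb E\,u^{0\top}Z'|\le\|u^0\|\le R^\star$. Therefore
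$$\mathrm{CVaR}(f(Z'))\le\mathrm{CVaR}(u^{0\top}Z')+\beta^{-1}\mathbb E\big[f(Z')-u^{0\top}Z'\big]\lesssim N^{1/3}L^{1/4}R^\star+R_k^\star+o(1).$$
Take the supremum over $Z'$ and divide by $R_k^\star\ge R^\star-o(1)$. ∎

**Proof of Theorem 4(ii).** Let $m=\lfloor N^{1/3}\rfloor$. By Proposition 1, it suffices to construct a ladder of width $m$ and depth two. Use $m^3$ coordinates, and let $S$ be a uniformly random $m$-subset of them, so that $\pi=m^{-2}$. Choose gauges with
$$\|z\|\le\psi_0(z)\le2\|z\|,\qquad\psi_1(z)=\sqrt m\,\max_{i\in S}z_i,\qquad\psi_2(z)=\frac{\sqrt m}4\,z(S).$$

Since $\|\hat Z\|_{L^2}\le1/2$, every shortfall in the ambiguity set has $L^2$ norm at most $3/2$. Property (a) follows.

Conversely, every bounded $\Delta$ with $\|\Delta\|_{L^2}\le1/2$ has its distribution in $\mathcal A_k$ for large $k$. For $r=0$, take $\Delta=2te_1$ with probability $1/(16t^2)$. For $r=2$, take $\Delta=8tm^{-3/2}\mathbf 1_S$ with probability $m^2/(256t^2)$. In both cases $\Delta=0$ otherwise, and $\psi_r(\Delta)\ge2t$ whenever $\Delta\ne0$. This proves (b).

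For (c) with $r=1$, a union bound gives
$$\sum_jt_j^2\Pr(\psi_1>t_j)\le\pi\sum_i\ \sum_{j:\,t_j<\sqrt m z_i}t_j^2\le\tfrac43\pi m\|z\|^2\le\frac{4\psi_0^2}{3m}.$$

For $r=2$, put $\Gamma=\max\{t_j,\psi_0\}/\sqrt m$ and $v=m^{-1}\min\{1,\psi_0/t_j\}^2$. Then $\pi\|z\|_1\le\|z\|/\sqrt m\le\Gamma$ and $\pi\|z\|^2\le v\Gamma^2$. At most $v/\pi$ coordinates exceed $\Gamma$, so $S$ contains two or more of them with probability at most $v^2$. By Lemma 5, the other coordinates contribute more than $3\Gamma$ to $z(S)$ with probability at most $ev^2$.

Outside these two events, $z(S)\le3\Gamma+\max_{i\in S}z_i$, which implies $\psi_2\le\max\{t_j,\psi_0,\psi_1\}$. Hence
$$\sum_jt_j^2\Pr\big(\psi_2>\max\{t_j,\psi_0,\psi_1\}\big)\le\frac4{m^2}\sum_jt_j^2\min\{1,\psi_0/t_j\}^4\lesssim\frac{\psi_0^2}{m^2}.$$
This proves (c) and completes the proof. ∎
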